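# Probing a Rational Follower: $\sqrt{T}$ Regret at Every Rationality Level in Online Stackelberg Games with Contingent Commitments

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online Markov Stackelberg games in which a myopic follower with hidden rewards responds by a logit rule with rationality $\eta$, and the leader's commitment may be contingent on the follower's action. Existing regret bounds for this model are exponential in $\eta$. We remove the dependence on $\eta$. Our algorithm, *Planning, Estimation and Probing*, maximizes one penalized objective and occasionally rounds its commitment at a random dyadic scale. Suppose there are $A$ leader actions, $B$ follower actions, a finite follower class $\Theta$ containing the truth, a finite Bellman-complete value class $\mathcal U$, and state coverability $C$. Then the regret over $T$ episodes of length $H$ is $\tilde O(H^2\sqrt{CA^3B^4T\log(|\mathcal U||\Theta|)})$. The result extends to perfectly rational followers with a fixed tie-breaking order. We also go beyond the logit rule. Under the same assumptions, an unknown separable, strongly concave regularizer costs $\tilde O(\eta^{2/5}T^{4/5})$ regret, with polynomial dependence on the other parameters. In contrast, a known non-separable regularizer can force linear regret for exponentially many episodes. Our guarantees are statistical: the estimation step is a nonconvex optimization.

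## 1 Introduction

In a Markov Stackelberg game, a leader announces a policy and a follower reacts to it. If the follower's rewards are hidden, the leader has to learn the reaction from the actions she observes. This is delicate when the follower is perfectly rational, since a tiny error in his estimated reward can change his action completely (Bai et al., 2021).

Chen et al. (2023) therefore studied a *quantal* follower, who plays a softmax response with rationality parameter $\eta$. Their leader may make her action contingent on his. Anonymous (n.d.) then introduced Planning after Estimation (PES), which replaces coupled confidence sets by one penalized objective and obtains $\sqrt T$ regret with general function approximation.

The regret bounds of both works contain factors exponential in $\eta$. They thus become vacuous as the follower approaches the rational behavior that the quantal model was meant to approximate. The difficulty is real: an action played with probability $e^{-\eta}$ is almost never seen, yet a different commitment might make it likely. This raises a basic question.

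*Does a more rational follower make the game harder to learn?*

For a myopic logit follower, contingent commitments, finite action sets and coverable dynamics, we give one regret bound that holds for every $\eta$. We prove the following.

- **No dependence on rationality (Theorem 1).** With a finite realizable follower class and a finite complete value class, PES with an added probing step has $\tilde O(\sqrt T)$ regret, polynomial in $A,B,H,C$ and free of $\eta$. The follower class enters only through $\log|\Theta|$. It needs no decoupling coefficient or eluder dimension.
- **Best responses and linear games (Corollaries 1 and 2).** The bound extends to best responders with a fixed tie-breaking order. In $d$-dimensional linear games, one algorithm has regret $\tilde O(dH^{5/2}\sqrt{A^3B^4T})$ for all $\eta\in(0,\infty]$, with only logarithmic dependence on the number of states.
- **Other regularizers (Theorems 2 and 3).** Anonymous (n.d.) leave regularizers other than Shannon entropy open. Under the same assumptions, and given an upper bound on $\eta$, separable strongly concave regularizers admit polynomial regret bounds. General strongly concave regularizers do not.

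The main idea is that an optimal contingent commitment uses a *pure* action against every follower action that the leader dislikes. Each costly mistake can then be traced to a one-dimensional problem, which a randomized form of bisection solves.

## 2 Related Work

**Online Stackelberg Games.** Our model is that of Chen et al. (2023) and Anonymous (n.d.). The latter write non-contingent policies in their Section 3.1 and contingent ones from Section 4.1 on. We use contingent ones, and this is essential. Without contingency, learning from best responses needs exponentially many queries (Peng et al., 2019). Our assumptions are not weaker than theirs in every respect: we require coverability, and we pay polynomially for the number of actions.

The closest recent work is Zhang (2026), on non-contingent commitments in finite-state linear games. That paper obtains the minimax leading term $\tilde O(dH^{3/2}\sqrt T)$, which is sharper than ours. It also pays an additive polynomial in $\eta$ and the number of states, whose degree depends on $B$, and shows that no fixed degree suffices in that model. Our bound has fixed degree, contains no $\eta$, and allows general function classes. Zhong et al. (2023) treat best responders with function approximation when rewards are known. The impossibility result of Bai et al. (2021) concerns learning from noisy reward samples, whereas our leader observes actual responses.

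**Online RL with General Function Approximation.** We use the Bellman loss of Jin et al. (2021) and the single-objective principle of Liu et al. (2023), combined as in PES. Coverability and its potential argument are due to Xie et al. (2023). Choosing exploration by comparison with an online predictor follows Foster et al. (2021). Weighing its cost against the information gained follows Russo & Van Roy (2014).

**Logit Models and Search.** In logistic bandits, the exponential curvature factor can be moved to an additive term (Faury et al., 2020; Bakhtiari et al., 2025), but it cannot be removed for arbitrary action sets (Dong et al., 2019). Our planner uses the transform of Dinkelbach (1967), which Yang et al. (2012) and Černý et al. (2020) applied to quantal followers. Our probes are related to the multiscale price search of Kleinberg & Leighton (2003). Separable regularizers and their ordinal independence property were studied by Fudenberg et al. (2015).

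## 3 Preliminaries

**Notation.** The symbols $\lesssim$, $\gtrsim$ and $O(\cdot)$ hide absolute constants. We write $D^2(p,q)=\sum_b(\sqrt{p_b}-\sqrt{q_b})^2$, so that $\mathrm{TV}(p,q)\le D(p,q)$. The *level* of $x>0$ is $\lfloor\log_2x\rfloor$.

### 3.1 Leader-Follower Markov Games

**Problem Settings.** The state space $\mathcal S$ is finite but may be arbitrarily large. The action sets $\mathcal A$ and $\mathcal B$ have sizes $A,B\ge2$. An episode starts at a fixed state $s_1$ and lasts $H$ steps, with transition kernels $P_h(\cdot|s,a,b)$. The leader's rewards $u_h(s,a,b)$ and the follower's rewards $r_h(s,a,b)$ lie in $[0,1]$.

A *prescription* $\alpha=(\alpha_b)_{b\in\mathcal B}\in\Delta(\mathcal A)^{\mathcal B}$ gives the leader's mixed reply to each follower action. A policy $\pi$ assigns a prescription $\pi_h(s)$ to each step and state. The follower sees it and draws $b$, and the leader then draws $a\sim\alpha_b$. For any function $F$, we write $F(s,\alpha_b,b)=\sum_a\alpha_b(a)F(s,a,b)$.

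**Quantal Response Model.** A *logit model* $\theta$ consists of real-valued functions $\omega_h^\theta$ and responds by

$$\upsilon_h^\theta(b|s,\alpha)\propto\exp\big(\omega^\theta_h(s,\alpha_b,b)\big).$$

The true model $\theta^\star$ has $\omega_h=\eta r_h$. We place no bound on $\omega^\theta$. A *best responder* ($\eta=\infty$) maximizes $r_h(s,\alpha_b,b)$ and breaks ties by a fixed order on $\mathcal B$.

**Stackelberg Equilibrium.** Let $J(\pi)$ be the leader's expected total reward, and let $J^\star=\sup_\pi J(\pi)$. For $U=(U_h)_h$, define

$$f_h^\theta(s,\alpha;U)=\sum_b\upsilon_h^\theta(b|s,\alpha)\,U_h(s,\alpha_b,b).$$

Since the follower is myopic, $J^\star=W_1^\star(s_1)$, where $W^\star_{H+1}=0$, $U_h^\star=u_h+P_hW^\star_{h+1}$ and $W_h^\star(s)=\sup_\alpha f^{\theta^\star}_h(s,\alpha;U^\star)$.

### 3.2 Online Stackelberg Game

In episode $t\le T$, where $T\ge2$, the leader announces $\pi^t$ and observes $(s_h^t,a_h^t,b_h^t,u_h^t)_{h\le H}$. She does not know $P$, $u$ or $r$, and never observes the follower's rewards. Her regret is

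$$\mathrm{Reg}(T)=\sum_{t=1}^T\big(J^\star-J(\pi^t)\big).$$

## 4 Algorithm Framework: Planning, Estimation and Probing

### 4.1 Planning with Contingent Commitments

Fix an integer $k\geq 1$. An *item* is a distribution $(1-x)e_a+xe_{a'}$, specified by an *edge* $a<a'$ and a *position* $x\in\{0,1/k,\dots,1\}$. For each pure action we fix one such representation. There are at most $A^2k$ items. A *grid prescription* is one in which every $\alpha_b$ is an item. Define

$$W_h^{U,\theta}(s)=\max_{\text{grid }\alpha}f_h^\theta(s,\alpha;U),\qquad \mathbb T_h^\theta U_{h+1}=u_h+P_hW_{h+1}^{U,\theta}.$$

**Lemma 1 (Planning).** *Let $\theta$ be a logit model, let $U_h$ take values in $[0,H]$, and put $\lambda=W_h^{U,\theta}(s)$.*

*(a) Every prescription satisfies $f_h^\theta(s,\alpha;U)\le\lambda+H/k$.*

*(b) Some maximizing grid prescription has $\alpha_b$ pure for every $b$ with $U_h(s,\alpha_b,b)<\lambda$. It can be found with $\mathrm{poly}(A,B,k)$ arithmetic operations.*

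We call a maximizer as in (b) *regular*. Part (a) holds uniformly in $\eta$, even though the response can change completely between neighboring grid points.

### 4.2 Model Estimation and Probing

**Estimation.** The leader has a follower class $\Theta$ and a value class $\mathcal U=\prod_h\mathcal U_h$. With $z_h^i=(s_h^i,a_h^i,b_h^i)$ and $Y_h^i=u_h^i+W^{U,\theta}_{h+1}(s^i_{h+1})$, the two PES losses are

$$L_{h,1}^t(\theta)=-\sum_{i<t}\log\upsilon_h^\theta\big(b_h^i\,|\,s_h^i,\pi_h^i(s_h^i)\big),$$

$$L_{h,2}^t(U,\theta)=\sum_{i<t}\big(U_h(z_h^i)-Y_h^i\big)^2-\min_{U'\in\mathcal U_h}\sum_{i<t}\big(U'(z_h^i)-Y_h^i\big)^2.$$

We also keep a predictor $\bar\upsilon_h^t$, the mixture of the $\upsilon_h^\theta$ with weights proportional to $\exp(-L^t_{h,1}(\theta))$. Let $\bar f_h^t$ denote $f_h^\theta$ with $\bar\upsilon_h^t$ in place of $\upsilon_h^\theta$.

**Probing.** Suppose the follower accepts an offer only when a position $x$ exceeds an unknown threshold. An optimistic leader offers slightly too little and is refused, so she may creep toward the threshold one grid point at a time. Bisection is faster, but too costly to use in every episode. We use it with probability proportional to the loss that the predictor already expects.

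**Algorithm 1: Planning, Estimation and Probing (PEP).** Let $m=\lceil\log_2T\rceil$ and $k=2^m$. For $t=1,\dots,T$:

1. Choose $(U^t,\theta^t)\in\mathcal U\times\Theta$ to maximize
$$W_1^{U,\theta}(s_1)-\mu_1\sum_hL^t_{h,1}(\theta)-\mu_2\sum_hL^t_{h,2}(U,\theta).$$
2. Let $\alpha_h^t(s)$ be a regular maximizer for $(U^t,\theta^t)$, with value $\lambda_h^t(s)$. Put
$$\hat g_h^t(s)=\big(\lambda_h^t(s)-\bar f_h^t(s,\alpha_h^t(s);U^t)\big)_+/H.$$
3. For each $h$, independently and uniformly draw $\xi\in[0,1]$, $b\in\mathcal B$, $j\in\{0,\dots,m\}$ and a direction, up or down. If $\xi\ge\hat g_h^t(s)/2$, set $\pi_h^t(s)=\alpha_h^t(s)$. Otherwise *probe*: obtain $\pi_h^t(s)$ from $\alpha_h^t(s)$ by rounding the position of its $b$-th item, in that direction, to a multiple of $2^{-j}$.
4. Announce $\pi^t$ and collect a trajectory.

Line 1 is the estimation step of PES. Like that step, it is nonconvex in general.

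## 5 Regret Analysis for the PEP Algorithm

### 5.1 General Function Approximation

**Assumption 1 (Realizability).** *$\Theta$ is finite and contains $\theta^\star$.*

**Assumption 2 (Completeness).** *Each $\mathcal U_h$ is a finite set of functions with values in $[0,H-h+1]$, and $\mathcal U_{H+1}=\{0\}$. For all $h$, $\theta\in\Theta$ and $U_{h+1}\in\mathcal U_{h+1}$, some $U_h\in\mathcal U_h$ satisfies $\|U_h-\mathbb T_h^\theta U_{h+1}\|_\infty\le1/T$.*

**Assumption 3 (Coverability).** *Let $\bar d_h(s)$ be the largest probability of $s_h=s$ over all policies of the MDP with action set $\mathcal A\times\mathcal B$. A known constant $C$ satisfies $\sum_s\bar d_h(s)\le C$ for all $h$.*

Assumptions 2 and 3 do not involve the true follower.

### 5.2 Bounds for the Coverability Coefficient

One can always take $C=|\mathcal S|$. A game is *linear* if $u_h$, $r_h$ and every $P_h(s'|\cdot)$ lie in the span of $d$ known functions of $(s,a,b)$.

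**Proposition 1.** *Linear games satisfy Assumption 3 with $C=d$.*

### 5.3 Theoretical Guarantee

Fix $\delta\in(0,1/2)$, and put $\iota=\log(HT|\mathcal U||\Theta|/\delta)$ and $L=\log(ABT)$.

**Theorem 1.** *Let $\Theta$ consist of logit models, and let Assumptions 1–3 hold. Set*

$$\mu_1=H\sqrt{\frac{CA^3B^4L^5}{T\iota}},\qquad \mu_2=\frac1H\sqrt{\frac{CABL}{T\iota}}.$$

*Then, with probability at least $1-\delta$, Algorithm 1 satisfies*

$$\mathrm{Reg}(T)\lesssim H^2\sqrt{CA^3B^4\,T\,\iota\,L^5}.$$

**Corollary 1 (Perfect rationality).** *Allow the models in $\Theta$, including the true one, to be best responders. Let Assumptions 1–3 hold, with tolerance $1/(2T)$ in Assumption 2. Then Algorithm 1, run with suitable logit approximations of these models, satisfies the same bound with probability at least $1-2\delta$.*

**Corollary 2 (Linear games).** *For linear games there is a choice of $\mathcal U$ and $\Theta$, independent of $\eta$, with the following property. For every $\eta\in(0,\infty]$, with a known tie-breaking order if $\eta=\infty$, with probability at least $1-2\delta$,*

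$$\mathrm{Reg}(T)\lesssim dH^{5/2}\sqrt{A^3B^4T}\,\log^3\big(|\mathcal S|ABHT/\delta\big).$$

The rate $\sqrt T$ cannot be improved, since ordinary MDPs are a special case. We do not claim that the other exponents are optimal.

Some polynomial dependence on $A$ is necessary. Take $H=1$ and a best responder who receives $1/2$ for action $0$ and $\mathbf 1\{a=a^\star\}$ for action $1$, with ties going to $0$. Let $u=\mathbf 1\{b=1\}$. Each episode tests at most one candidate for $a^\star$, so the worst-case expected regret is $\Omega(\min\{A,T\})$, although $\log|\Theta|=\log A$.

The proof of Theorem 1, given in Appendix B, has four steps.

**Step 1.** The penalized objective reduces regret to Bellman errors and to the *gap* by which $\theta^t$ overstates the value of its own prescription.

**Step 2.** Every gap is witnessed by an error in the odds of one item against one pure item. The logarithm of these odds is affine in a single position.

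**Step 3.** Either the error is visible at a substantial share of the comparable positions played earlier, or it concerns a rare action. In the second case it is visible at one of $O(\log T)$ positions determined by the true follower, and probes reach those positions.

**Step 4.** At each state, the episodes therefore split into $\tilde O(A^3B^2)$ cells, within which past data control the present gap. Coverability sums these bounds over states.

## 6 Case Study: Other Regularizers

A follower with regularizer $\mathcal H$ plays the $\nu\in\Delta(\mathcal B)$ that maximizes

$$\sum_b\nu_b\,r_h(s,\alpha_b,b)+\eta^{-1}\mathcal H(\nu).$$

A *separable model* has $\mathcal H(\nu)=-\sum_b\psi_b(\nu_b)$, where each $\psi_b$ is continuous on $[0,1]$ and $\psi_b(y)-y^2/2$ is convex. Shannon entropy, the quadratic regularizer and scaled Tsallis entropies of order at most two are examples. The functions $\psi_b$ may vary with the model, the step and the state, so the leader need not know the regularizer.

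**Theorem 2.** *Let $\Theta$ consist of separable models with rationality at most a known $\eta\ge1$. Put $\varepsilon=\min\{1,(CA^4B^7\eta^2\iota L/T)^{1/5}\}$ and $k=\lceil B\eta/\varepsilon\rceil$, and let Assumptions 1–3 hold for this grid. Run Algorithm 1 on this grid, without probes and with any maximizer in line 2. For suitable $\mu_1,\mu_2$, with probability at least $1-\delta$,*

$$\mathrm{Reg}(T)\lesssim H^2\,(CA^4B^7\eta^2\iota L)^{1/5}\,T^{4/5}.$$

We make no efficiency claim for planning in this case. The next result shows that separability cannot simply be dropped.

**Theorem 3.** *For every $\eta\ge1$ and $n\ge8$, there are a $1$-strongly concave regularizer and a family of $2^n$ games with $H=1$, one state, $A=2$ and $B=2n$, with the following property. Even if the regularizer, $\eta$ and $u$ are known, every algorithm has expected regret at least $T/2$ on some game in the family whenever $T\le e^{n/32}/2$.*

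This family satisfies Assumptions 1–3 with $C=|\mathcal U|=1$ and $\log|\Theta|\le n$.

## 7 Conclusion

With contingent commitments, finite action sets, coverable dynamics and realizable, complete function classes, a myopic logit follower can be handled with $\sqrt T$ regret, uniformly up to perfect rationality. Polynomial learning extends to separable regularizers and fails for general ones. It remains open whether the estimation step can be made computationally efficient, what the optimal powers of $A$ and $B$ are, and whether the dependence on $\eta$ in Theorem 2 can be made logarithmic.

## References

Anonymous. Exploration in the face of strategic responses: Provable learning of online Stackelberg games. Manuscript under review, n.d.

B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *JCSS*, 2008.

Y. Bai, C. Jin, H. Wang, and C. Xiong. Sample-efficient learning of Stackelberg equilibria in general-sum games. *NeurIPS*, 2021.

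A. Bakhtiari, A. Ayoub, S. Robertson, D. Janz, and C. Szepesvári. Eluder dimension: localise it! *NeurIPS*, 2025.

J. Černý, V. Lisý, B. Bošanský, and B. An. Dinkelbach-type algorithm for computing quantal Stackelberg equilibrium. *IJCAI*, 2020.

S. Chen, M. Wang, and Z. Yang. Actions speak what you want: Provably sample-efficient reinforcement learning of the quantal Stackelberg equilibrium from strategic feedbacks. arXiv:2307.14085, 2023.

W. Dinkelbach. On nonlinear fractional programming. *Management Science*, 1967.

S. Dong, T. Ma, and B. Van Roy. On the performance of Thompson sampling on logistic bandits. *COLT*, 2019.

L. Faury, M. Abeille, C. Calauzènes, and O. Fercoq. Improved optimistic algorithms for logistic bandits. *ICML*, 2020.

D. Foster, S. Kakade, J. Qian, and A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.

D. Fudenberg, R. Iijima, and T. Strzalecki. Stochastic choice and revealed perturbed utility. *Econometrica*, 2015.

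C. Jin, Q. Liu, and S. Miryoosefi. Bellman eluder dimension: New rich classes of RL problems, and sample-efficient algorithms. *NeurIPS*, 2021.

R. Kleinberg and T. Leighton. The value of knowing a demand curve. *FOCS*, 2003.

Z. Liu et al. Maximize to explore: One objective function fusing estimation, planning, and exploration. *NeurIPS*, 2023.

B. Peng, W. Shen, P. Tang, and S. Zuo. Learning optimal strategies to commit to. *AAAI*, 2019.

D. Russo and B. Van Roy. Learning to optimize via information-directed sampling. *NeurIPS*, 2014.

T. Xie, D. Foster, Y. Bai, N. Jiang, and S. Kakade. The role of coverage in online reinforcement learning. *ICLR*, 2023.

R. Yang, F. Ordóñez, and M. Tambe. Computing optimal strategy against quantal response in security games. *AAMAS*, 2012.

W. Zhang. Rationality-agnostic reinforcement learning for quantal Stackelberg equilibrium: Minimax regret and adaptation. arXiv:2612.04752, 2026.

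H. Zhong, Z. Yang, Z. Wang, and M. Jordan. Can reinforcement learning find Stackelberg-Nash equilibria in general-sum Markov games with myopically rational followers? *JMLR*, 2023.

## A Technical Lemmas

**Proof of Lemma 1.** Suppress $h,s,\theta$. Write $w_b(\alpha_b)=\exp\omega(s,\alpha_b,b)$ and $U_b(\alpha_b)=U_h(s,\alpha_b,b)$. For every real $\ell$, the difference $f(\alpha)-\ell$ has the sign of

$$\sum_bw_b(\alpha_b)\big(U_b(\alpha_b)-\ell\big).$$

(a) Given $\alpha$, maximize each $U_b$ over $\Delta(\mathcal A)$ while holding $\omega(s,\alpha_b,b)$ fixed. This linear program has two equality constraints, so it has a solution supported on at most two actions. The response is unchanged and $f$ does not decrease. Let $\ell$ be the new value.

Now round each position to an adjacent grid point. If $U_b\ge\ell$, round in a direction that does not decrease $w_b$. Otherwise round in a direction that does not increase it. With the new weights $\tilde w_b$ and the old $U_b$, we have $\sum_b\tilde w_b(U_b-\ell)\ge0$. Each $U_b$ changes by at most $H/k$, so the rounded prescription has value at least $\ell-H/k$.

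(b) The function

$$F(\ell)=\sum_b\max_{\text{items }\beta}w_b(\beta)\big(U_b(\beta)-\ell\big)$$

is strictly decreasing and has root $\lambda$. Any choice of maximizing items at $\ell=\lambda$ is optimal.

If $\max_aU_b(e_a)\ge\lambda$, the $b$-th maximum is nonnegative, so its maximizer has $U_b\ge\lambda$. Otherwise we must minimize $\log w_b(\beta)+\log(\lambda-U_b(\beta))$. This function is concave on the simplex, so a pure action minimizes it. Finally, $F$ is piecewise linear with at most $A^2Bk$ breakpoints, so its root can be computed with polynomially many operations. ∎

**Lemma 2 (Two coordinates).** *Let $p,q$ be positive distributions and let $b\ne c$. Put $\rho=p_b/p_c$, $\rho'=q_b/q_c$ and $y=\log(\rho'/\rho)$.*

*(a) $D^2(p,q)\ge\min(p_b,p_c)\min(y^2,1)/13$.*

*(b) If $\rho\le\kappa/2$ and $\rho'\ge\kappa$ for some $\kappa\in(0,1]$, then $D^2(p,q)\ge p_c\kappa/24$.*

*Proof.* The point $(\sqrt{q_c},\sqrt{q_b})$ lies on the line through the origin with slope $\sqrt{\rho'}$. Taking the squared distance of $(\sqrt{p_c},\sqrt{p_b})$ from that line gives

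$$D^2(p,q)\ge p_c\frac{(\sqrt\rho-\sqrt{\rho'})^2}{1+\rho'}.$$

For (a), swap $b$ and $c$ if needed so that $y\le0$. The right side is then at least $\frac{p_bp_c}{p_b+p_c}(1-e^{y/2})^2$. Now use $1-e^{y/2}\ge(1-e^{-1/2})\min(|y|,1)$.

For (b), the right side is at least $p_c(1-2^{-1/2})^2\rho'/(1+\rho')\ge p_c\kappa/24$. ∎

**Lemma 3 (Witness).** *Let $\alpha$ be regular for $(U,\theta)$, with value $\lambda$. Let $p$ and $q$ be the responses to $\alpha$ of the logit models $\theta^\star$ and $\theta$. Suppose $g=(\lambda-f^{\theta^\star}_h(s,\alpha;U))/H>0$. Then there are actions $b\ne c$, with $\alpha_c$ pure, and a power of two $\kappa\le1/3$ such that*

$$\frac g{6B}<p_c\kappa\le\frac g{3B}\tag{A.1}$$

*and, in the notation of Lemma 2, one of the following holds:*

*(I) $\min(p_b,p_c)\min(|y|,1)\ge g/(12B)$;*

*(II) $\rho\le\kappa/2$ and $\rho'\ge\kappa$.*

*Proof.* Put $v_b=(U_h(s,\alpha_b,b)-\lambda)/H\in[-1,1]$. Then $\sum_bq_bv_b=0$ and $\sum_bp_bv_b=-g$. Among the actions with $v_c<0$, choose $c$ with the largest $p_c$. By regularity, $\alpha_c$ is pure.

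Put $\rho_b=p_b/p_c$ and $\rho_b'=q_b/q_c$. The choice of $c$ gives $\sum_{v_b<0}\rho_b|v_b|\le B$. Since $\sum_b\rho_bv_b=-g/p_c<0$, it follows that

$$g/p_c\le B,\qquad \sum_b(1+\rho_b)|v_b|\le3B.$$

Also $g/p_c=\sum_b(\rho_b'-\rho_b)v_b$. Hence some $b$ satisfies

$$|\rho_b'-\rho_b|\ge(1+\rho_b)\frac g{3Bp_c},$$

and $b\ne c$ because $\rho_c=\rho_c'=1$. Choose $\kappa$ by (A.1). Then $\kappa\le1/3$ and $|\rho'-\rho|\ge\kappa(1+\rho)$.

If $\rho\le\kappa/2$, positivity of $\rho'$ forces $\rho'\ge\kappa$, which is (II).

Otherwise $\zeta=\kappa/\min(\rho,1)$ is less than $2$, and $|e^y-1|\ge\zeta$. Thus $|y|\ge\log(1+\zeta)\ge\zeta/2$, and so $\min(|y|,1)\ge\zeta/2$. Multiplying by $\min(p_b,p_c)=p_c\min(\rho,1)$ gives (I). ∎

The next two lemmas concern sequences of at most $T$ indices with weights $w_t\in[0,1]$. Given a partition of the indices into *cells*, $n_t$ denotes the total weight of the earlier indices in the cell of $t$.

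**Lemma 4 (Points on a line).** *Any sequence of points $x_t\in2^{-m}\mathbb Z\cap[0,1]$ has a partition into $O((m+1)\log T)$ cells with the following property. If $n_t\ge1$ and $y$ is affine, then the indices $i<t$ with $|y(x_i)|\ge|y(x_t)|/4$ have total weight at least $n_t/4$.*

*Proof.* Put $N_t=\sum_{i<t}w_i$. The indices with $N_t<1$ form one cell, in which $n_t<1$.

For $j\ge1$, phase $j$ consists of the indices with $2^{j-1}\le N_t<2^j$. Let $z$ be a weighted median of the points preceding the phase. Each of the two closed half-lines at $z$ then carries earlier weight at least $2^{j-2}>N_t/4$. Split the phase by the sign of $x_t-z$ and the level of $|x_t-z|$, with $x_t=z$ forming its own cell.

We may assume $y(x_t)>0$. If $|y(z)|\ge y(x_t)/4$, the same inequality holds throughout one of the two half-lines, which suffices because $N_t\ge n_t$. Otherwise, each $x_i$ in the cell of $t$ satisfies $x_i-z=\sigma(x_t-z)$ for some $\sigma>1/2$. Then

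$$y(x_i)\ge\tfrac12\big(y(x_t)+y(z)\big)\ge\tfrac38y(x_t).\qquad∎$$

**Lemma 5 (Summation).** *Let $e_t\in[0,E]$ and $I_t\ge0$. Suppose there is a partition into $K$ cells such that $I_t\ge n_te_t^2/\Gamma$ whenever $n_t\ge1$. Then, for every $\mu>0$,*

$$\sum_tw_te_t\le\mu\sum_tI_t+K\Big(2E+\frac{\Gamma\log T}{2\mu}\Big).$$

*Proof.* In each cell, the indices with $n_t<1$ have total weight at most $2$. For the other indices,

$$w_te_t\le\frac{\mu n_te_t^2}\Gamma+\frac{\Gamma w_t^2}{4\mu n_t}\le\mu I_t+\frac\Gamma{2\mu}\log\Big(1+\frac{w_t}{n_t}\Big).$$

Within a cell, these logarithms telescope to at most $\log T$. ∎

Let $\mathbb E_i$ denote expectation over episode $i$, including the algorithm's coins, given the earlier episodes. For a response map $\upsilon$, let $D_h^2(\upsilon)$ be its squared Hellinger distance from the true response at the state and prescription of step $h$.

**Lemma 6 (Concentration).** *Under Assumptions 1 and 2, with probability at least $1-\delta/2$, the following hold for all $t,h,U,\theta$.*

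*(a) $L^t_{h,1}(\theta)-L^t_{h,1}(\theta^\star)\ge\sum_{i<t}\mathbb E_iD_h^2(\upsilon_h^\theta)-O(\iota)$.*

*(b) $\sum_{i\le T}\mathbb E_iD_h^2(\bar\upsilon_h^i)\lesssim\iota$.*

*(c) $L^t_{h,2}(U,\theta)\ge\frac12\sum_{i<t}\mathbb E_i(U_h-\mathbb T_h^\theta U_{h+1})^2-O(H^2\iota)$.*

*(d) $L^t_{h,2}(U,\theta)\lesssim H^2\iota$ whenever $\|U_h-\mathbb T_h^\theta U_{h+1}\|_\infty\le1/T$.*

*Proof.* These are standard arguments. For any predictable sequence $\upsilon^i$, the variable $Z_i=\sqrt{\upsilon^i(b_h^i)/\upsilon_h^{\theta^\star}(b_h^i)}$ satisfies

$$\mathbb E_iZ_i=1-\tfrac12\mathbb E_iD_h^2(\upsilon^i).$$

Hence $\prod_iZ_i\exp(\frac12\mathbb E_iD_h^2(\upsilon^i))$ is a nonnegative supermartingale. Ville's inequality and a union bound give (a). They also give (b), since the cumulative log loss of the mixture exceeds that of $\theta^\star$ by at most $\log|\Theta|$.

For (c) and (d), put $G=\mathbb T_h^\theta U_{h+1}$. For $U'\in\mathcal U_h$, let

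$$X_i(U')=(U'(z_h^i)-Y_h^i)^2-(G(z_h^i)-Y_h^i)^2.$$

Its conditional mean is $v_i=\mathbb E_i(U'-G)^2$. Moreover $|X_i|\le H^2$ and $\mathbb E_iX_i^2\le4H^2v_i$.

Freedman's inequality states that martingale differences bounded by $R$ satisfy $\sum_iM_i\le\gamma\sum_i\mathbb E_iM_i^2+\gamma^{-1}\log(1/\delta')$ with probability at least $1-\delta'$, for any fixed $\gamma\in(0,1/R]$. Taking $\gamma=1/(8H^2)$ and a union bound gives

$$\tfrac12\sum_{i<t}v_i-O(H^2\iota)\le\sum_{i<t}X_i(U')\le\tfrac32\sum_{i<t}v_i+O(H^2\iota).$$

By Assumption 2, it follows that $|\min_{U'}\sum_{i<t}X_i(U')|\lesssim H^2\iota$. Both claims now follow from $L^t_{h,2}=\sum_{i<t}X_i(U_h)-\min_{U'}\sum_{i<t}X_i(U')$. ∎

## B Proof of Theorem 1

### B.1 From Cells to Regret

This subsection applies with or without probes. Define the *gap*

$$g_h^t(s)=\big(\lambda_h^t(s)-f_h^{\theta^\star}(s,\alpha_h^t(s);U^t)\big)_+/H.$$

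Let $\tau_h^t(s)$ be the total variation distance between the predicted and true responses to $\alpha_h^t(s)$. Then $|\hat g-g|\le\tau$.

Fix $\varepsilon\in[1/T,1]$. Episode $t$ is *active* at $(h,s)$ if $g_h^t(s)\ge\varepsilon$ and $\hat g_h^t(s)\ge g_h^t(s)/2$. Without probes, we drop the second condition and set $\tau=0$.

Let $\Delta_h^i(\theta,s)$ be the squared Hellinger distance between the responses of $\theta$ and $\theta^\star$ to $\pi_h^i(s)$, averaged over the coins of episode $i$.

**Definition 1.** *The algorithm has $(K,\Gamma)$-cells if the following holds on every run, for every $(h,s)$ and all weights $w_t\in[0,1]$. The active episodes have a partition into at most $K$ cells such that each active $t$ with $n_t\ge1$ satisfies*

$$\sum_{i<t}w_i\,\Delta_h^i(\theta^t,s)\ge n_t\,g_h^t(s)^2/\Gamma.$$

**Proposition 2.** *Let Assumptions 1–3 hold. Suppose that restricting to grid prescriptions lowers $\sup_\alpha f_h^{\theta^\star}(s,\alpha;U^\star)$ by at most $H\varepsilon$, and that the algorithm has $(K,\Gamma)$-cells with $\Gamma\ge1$. Take*

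$$\mu_1\asymp H\sqrt{CK\Gamma L/(T\iota)},\qquad\mu_2\asymp H^{-1}\sqrt{CABL/(T\iota)}.$$

*Then, with probability at least $1-\delta$,*

$$\mathrm{Reg}(T)\lesssim H^2T\varepsilon+H^2\sqrt{C(K\Gamma+AB)T\iota L}.$$

*Proof.* Work on the event of Lemma 6. Let $d_h^t$ be the distribution of step $h$ under $\mathbb E_t$, and put $e_h^t=U_h^t-\mathbb T_h^{\theta^t}U^t_{h+1}$. Define

$$I_h^t=\sum_{i<t}\sum_sd_h^i(s)\Delta_h^i(\theta^t,s),\qquad Q_h^t=\sum_{i<t}\sum_{s,a,b}d_h^i(s,a,b)\,e_h^t(s,a,b)^2.$$

The follower is myopic, so the coins of step $h$ are independent of $s_h$. Hence $I_h^t$ is the sum in Lemma 6(a), evaluated at $\theta^t$.

*Optimism.* Using Assumption 2 backward in $h$, choose $\tilde U\in\mathcal U$ with $\|\tilde U_h-\mathbb T_h^{\theta^\star}\tilde U_{h+1}\|_\infty\le1/T$ for all $h$. Backward induction gives $W_1^{\tilde U,\theta^\star}(s_1)\ge J^\star-2H^2\varepsilon$. Comparing $(U^t,\theta^t)$ with $(\tilde U,\theta^\star)$ in line 1 and applying Lemma 6 gives

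$$J^\star-\lambda_1^t(s_1)\le2H^2\varepsilon+\sum_h\Big[O(\mu_1\iota+\mu_2H^2\iota)-\mu_1I_h^t-\frac{\mu_2}2Q_h^t\Big].\tag{B.1}$$

*Execution.* By telescoping,

$$\lambda_1^t(s_1)-\mathbb E_tJ(\pi^t)=\sum_h\mathbb E_t\big[\lambda_h^t(s_h)-U_h^t(z_h^t)\big]+\sum_h\mathbb E_te_h^t.\tag{B.2}$$

Condition on $s_h$. The unprobed prescription contributes at most $Hg$ to the first bracket. A probe contributes at most $H$ and has probability at most $(g+\tau)/2$. An inactive episode has $g\le\varepsilon+2\tau$. So the conditional expectation of the bracket is at most

$$2Hg\,\mathbf 1\{\text{active}\}+2H\varepsilon+6H\tau.$$

The unprobed prescription is played with probability at least $1/2$. Lemma 6(b) and the Cauchy–Schwarz inequality therefore give $\sum_t\mathbb E_t\tau_h^t\lesssim\sqrt{T\iota}$.

*Summation.* At each $s$ with $\bar d_h(s)>0$, apply Lemma 5 to the active episodes, with $w_t=d_h^t(s)/\bar d_h(s)$ and $\mu=\mu_1/(2H)$. Multiplying by $\bar d_h(s)$ and summing over $s$ gives

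$$2H\sum_t\mathbb E_t\big[g_h^t\mathbf 1\{\text{active}\}\big]\le\mu_1\sum_tI_h^t+O\Big(HCK+\frac{H^2CK\Gamma L}{\mu_1}\Big).$$

Next apply Lemma 5 at each $(s,a,b)$, with one cell, $\Gamma=1$, weights $d_h^t(s,a,b)/\bar d_h(s)$ and $\mu=\mu_2/2$. This gives

$$\sum_t\mathbb E_t|e_h^t|\le\frac{\mu_2}2\sum_tQ_h^t+O\Big(HCAB+\frac{CABL}{\mu_2}\Big).$$

Add (B.1) and (B.2) and sum over $t$. The terms $I_h^t$ and $Q_h^t$ cancel. Our choices of $\mu_1,\mu_2$ give the stated bound plus $O(H^2C(K+AB))$. This last term is absorbed if $C(K+AB)\le T$, and otherwise the stated bound exceeds the trivial bound $HT$. Finally, by Azuma's inequality, replacing $\mathbb E_tJ(\pi^t)$ by $J(\pi^t)$ costs $O(H\sqrt{T\iota})$ with probability at least $1-\delta/2$. ∎

### B.2 Constructing the Cells

**Proposition 3.** *For logit models and $\varepsilon=1/T$, Algorithm 1 has $(K,\Gamma)$-cells with $K\lesssim A^3B^2L^3$ and $\Gamma\lesssim B^2L$.*

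*Proof.* Fix $(h,s)$ and drop these indices. Write $p^t$ for the true response to $\alpha^t$. For each active episode $t$, fix a witness $(b,c,\kappa)$ from Lemma 3, together with its type, (I) or (II).

The *channel* of the episode consists of $b$, the edge of $\alpha_b^t$, the action $c$, and the pure action $\alpha_c^t$. There are at most $A^3B^2$ channels. Let $x_t$ be the position of $\alpha_b^t$.

Within a channel, the odds of $b$ against $c$ depend only on the position $x$, and not on the other items. Denote the true odds by $\rho(x)$ and the odds under $\theta^t$ by $\rho_t'(x)$. Both are exponentials of affine functions, so $y_t=\log(\rho_t'/\rho)$ is affine.

*Type (I).* Group these episodes by channel and by the level of $M_t=\min(p_b^t,p_c^t)$. Since $M_t\ge1/(12BT)$, there are $O(L)$ levels. Partition each group by Lemma 4. This yields $O(A^3B^2L^3)$ cells.

Suppose $n_t\ge1$. The earlier episodes $i$ in the group with $|y_t(x_i)|\ge|y_t(x_t)|/4$ have total weight at least $n_t/4$. Each of them has $M_i\ge M_t/2$ and plays $\alpha^i$ with probability at least $1/2$. By Lemma 2(a) and (I), each satisfies

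$$\Delta^i(\theta^t)\gtrsim M_t\min\big(y_t(x_t)^2,1\big)\ge\Big(M_t\min\big(|y_t(x_t)|,1\big)\Big)^2\gtrsim g_t^2/B^2.$$

This is the inequality required by Definition 1.

*Type (II).* Group these episodes by channel, by $\kappa$, and by the level of $p_c^t$. By (A.1), both $\kappa$ and $p_c^t$ exceed $1/(6BT)$. So each channel has $O(L^2)$ groups.

In a group, the grid points with $\rho(x)\le\kappa/2$ are consecutive, because $\rho$ is monotone. Let $z_-$ and $z_+$ be the first and last of them. Write $\lfloor\cdot\rfloor_j$ and $\lceil\cdot\rceil_j$ for rounding to multiples of $2^{-j}$, and put

$$Z=\{0,1\}\cup\big\{\lfloor z_+\rfloor_j,\ \lceil z_-\rceil_j:1\le j\le m\big\}.$$

The set $Z$ depends only on the group and the true follower.

We claim that each $t$ in the group has a point $\tilde x_t\in Z$ that is a dyadic rounding of $x_t$ and satisfies

$$\rho(\tilde x_t)\le\kappa/2,\qquad\rho_t'(\tilde x_t)\ge\kappa.\tag{B.3}$$

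Suppose first that $\rho_t'$ is nondecreasing. By (II), both inequalities hold throughout $[x_t,z_+]$. Let $j\ge0$ be the least integer such that this interval contains a multiple of $2^{-j}$, and put $\tilde x_t=\lceil x_t\rceil_j$. If $j=0$, then $\tilde x_t\in\{0,1\}$. If $j\ge1$, the interval contains exactly one such multiple, since one of any two consecutive multiples is also a multiple of $2^{-(j-1)}$. Hence $\tilde x_t=\lfloor z_+\rfloor_j$. If $\rho_t'$ is decreasing, argue symmetrically on $[z_-,x_t]$. This proves the claim.

Split each group by the value of $\tilde x_t$. This again yields $O(A^3B^2L^3)$ cells in total.

Let $i<t$ lie in the same cell. Episode $i$ moves its $b$-th item to $\tilde x_i=\tilde x_t$ with probability at least

$$\frac{\hat g_i}2\cdot\frac1{2B(m+1)}\ge\frac{g_i}{8B(m+1)}\gtrsim\frac{p_c^t\kappa}L.$$

Here we used that $i$ is active, then (A.1) and $p_c^i\ge p_c^t/2$.

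At this probe, the true probability of $c$ is $1/(R+\rho(\tilde x_t))$, where $R=\sum_{b'\ne b}p^i_{b'}/p_c^i$. We have $1\le R\le1/p_c^i$ and $\rho(\tilde x_t)\le1/6$. So this probability is at least $\frac67p_c^i\ge\frac37p_c^t$.

By (B.3) and Lemma 2(b), the squared Hellinger distance between the responses of $\theta^t$ and $\theta^\star$ at the probe is therefore $\gtrsim p_c^t\kappa$. Multiplying by the probability of the probe and using (A.1),

$$\Delta^i(\theta^t)\gtrsim\frac{(p_c^t\kappa)^2}L\gtrsim\frac{g_t^2}{B^2L}.$$

Summing over the earlier episodes in the cell completes the proof. ∎

Theorem 1 follows from Lemma 1(a) and Propositions 2 and 3, with $\varepsilon=1/T$ and $k\ge T$. ∎

## C Proofs for Linear Games and Best Responders

**Proof of Proposition 1.** The attainable distributions of $s_h$ form a compact set spanning at most $d$ dimensions. Choose a basis from this set whose determinant has maximal absolute value, that is, a barycentric spanner (Awerbuch & Kleinberg, 2008). By Cramer's rule, every attainable distribution has coefficients in $[-1,1]$ in this basis. It is therefore bounded pointwise by the sum of the basis distributions, which has mass at most $d$. ∎

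**A perturbation argument.** Identify $\mathcal B$ with $\{1,\dots,B\}$ in increasing order of priority. At each fixed prescription, the logit model $\omega=M^2r+Mb$ converges to the best responder as $M\to\infty$. The convergence is uniform over the finitely many steps, states and grid prescriptions. Taking limits shows that Lemma 1(a) also holds for best responders.

Put $\gamma=\delta/(2HT)$. Suppose that the true follower is a logit model or a best responder. Suppose also that he is within total variation $\gamma$ of a logit model $\theta'\in\Theta$ at all steps, states and grid prescriptions.

The algorithm plays only grid prescriptions. Its runs against the two followers can therefore be coupled to agree with probability at least $1-\delta$. The two values of any grid policy differ by at most $H^2\gamma$, and by Lemma 1(a) the best grid policy is within $H^2/k$ of optimal. On agreeing runs, the true regret thus exceeds the regret against $\theta'$ by $O(H^2)$. So, under Assumptions 2 and 3, the bound of Theorem 1 holds with probability at least $1-2\delta$.

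**Proof of Corollary 1.** Replace each best responder in $\Theta$ by a logit model within $\gamma$ of it. Each $\mathbb T_h^\theta U_{h+1}$ changes by at most $H\gamma\le1/(2T)$, so Assumption 2 holds for the new class. Now apply the perturbation argument. ∎

**Proof of Corollary 2.** Let $\mathcal U_h$ be a sup-norm $1/T$-net of the functions in the feature span with values in $[0,H-h+1]$. The volume bound gives $|\mathcal U_h|\le(1+2HT)^d$. Every $\mathbb T_h^\theta U_{h+1}$ is such a function, so Assumption 2 holds.

For the follower, consider logits $\omega=\phi^\top w+w_0b$, where $\phi$ is the feature vector and $(w,w_0)\in\mathbb R^{d+1}$. Put $N=\lceil2B/\gamma\rceil$. For each state, each two follower actions and each choice of their items, the log-odds is a linear form in $(w,w_0)$. Compare each form with the thresholds $\log(j/N)$ for $j=1,\dots,N$.

This gives $n\le|\mathcal S|B^2A^4k^2N$ hyperplanes. They determine at most $\sum_{i\le d+1}2^i\binom ni\le(2n+1)^{d+1}$ sign patterns. Keep one parameter for each pattern, and let $\Theta$ be the product of these sets over $h$.

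Consider two parameters with the same pattern, and any grid prescription. They share a most likely action $c$, because $0$ is one of the thresholds. Their odds against $c$ lie in $(0,1]$ and differ by at most $1/N$. Each vector of odds sums to at least $1$, so the two responses are within total variation $B/N\le\gamma/2$.

Every finite $\eta$ corresponds to a parameter in this family, and the best responder is within $\gamma/2$ of one. The perturbation argument therefore applies, with $C=d$ and $\iota\lesssim Hd\log(|\mathcal S|ABHT/\delta)$. ∎

## D Proofs of Theorems 2 and 3

**Proof of Theorem 2.** The bound is trivial if $\varepsilon=1$, so assume $\varepsilon<1$. Fix $(h,s)$ and a separable model. Let $z_b$ be its rationality times its expected reward for action $b$. Define

$$G_b(w)=\arg\max_{y\in[0,1]}\big(wy-\psi_b(y)\big).$$

This function is continuous and nondecreasing, with limits $0$ and $1$ at $-\infty$ and $+\infty$. Hence the response is $\nu_b=G_b(z_b-\xi)$, where $\xi$ is chosen so that $\sum_b\nu_b=1$. This yields the following property.

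(∗) *If two prescriptions agree at $b$ and at $c$, then one of the two resulting pairs $(\nu_b,\nu_c)$ dominates the other coordinatewise.*

*Grid error.* As in Lemma 1(a), we may assume that each $\alpha_b$ is supported on two actions. Rounding to the grid changes each $z_b$ by at most $\eta/k$. By strong concavity, the response is $1$-Lipschitz in $z$ in the Euclidean norm, so it moves by at most $B\eta/(2k)$ in total variation. The value therefore falls by at most $H(1+B\eta/2)/k\le H\varepsilon$.

*Cells.* In an active episode $t$, let $p$ and $q$ be the responses of $\theta^\star$ and $\theta^t$ to $\alpha^t$. Since $g_t\le\mathrm{TV}(p,q)$, there are actions $b,c$ with

$$q_b\ge p_b+g_t/B,\qquad q_c\le p_c-g_t/B.$$

Divide $[0,1]$ into $N=\lceil2B/\varepsilon\rceil$ equal bins. Define the cell of $t$ by $b$, $c$, the items $\alpha_b^t$ and $\alpha_c^t$, and the bins of $p_b$ and $p_c$. By (∗) for the true model, at most $2N$ pairs of bins occur for fixed actions and items. Hence

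$$K\le2NB^2(A^2k)^2\lesssim A^4B^5\eta^2/\varepsilon^3.$$

Let $i<t$ lie in the same cell, and let $p'$ and $q'$ be the responses of $\theta^\star$ and $\theta^t$ to $\alpha^i$. By (∗) for $\theta^t$, either $q_b'\ge q_b$ or $q_c'\le q_c$. Also $p_b'$ and $p_c'$ are within $\varepsilon/(2B)\le g_t/(2B)$ of $p_b$ and $p_c$, respectively. In either case $\mathrm{TV}(p',q')\ge g_t/(2B)$. So Definition 1 holds with $\Gamma=4B^2$.

With $\mu_1,\mu_2$ as in Proposition 2, we obtain

$$\mathrm{Reg}(T)\lesssim H^2T\varepsilon+H^2\sqrt{CA^4B^7\eta^2\varepsilon^{-3}T\iota L}.$$

The choice of $\varepsilon$ makes the two terms equal. ∎

**Proof of Theorem 3.** Split $\mathcal B$ into two sets $\mathcal B_0$ and $\mathcal B_1$ of size $n$. Let $\nu^y$ put mass $(1-y)/n$ on each action in $\mathcal B_0$ and mass $y/n$ on each action in $\mathcal B_1$. Put $\Lambda=\{\nu^y:y\in[0,1]\}$ and

$$\mathcal H(\nu)=-\tfrac12\|\nu\|_2^2-2\eta\min_{\nu'\in\Lambda}\|\nu-\nu'\|_1.$$

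This function is $1$-strongly concave.

Let $u=\mathbf 1\{b\in\mathcal B_1\}$. For $\sigma\in\mathcal A^{\mathcal B_1}$, let $r(a,b)=3/4$ on $\mathcal B_0$ and $r(a,b)=\mathbf 1\{a=\sigma_b\}$ on $\mathcal B_1$.

Without the distance penalty, the follower's objective is $1$-Lipschitz in $\ell_1$ on the simplex. The penalty has coefficient $2$ in that objective, so his response lies in $\Lambda$. Along $\Lambda$, the derivative of the objective in $y$ is

$$\bar z-\frac34-\frac{2y-1}{\eta n},\qquad\text{where }\bar z=\frac1n\sum_{b\in\mathcal B_1}\alpha_b(\sigma_b).$$

Since $\eta n\ge8$, he chooses $y=0$ when $\bar z\le5/8$ and $y=1$ when $\bar z=1$. In particular, $J^\star=1$.

Draw $\sigma$ uniformly, and run the algorithm against a follower who always plays $\nu^0$. Its prescriptions are then independent of $\sigma$. For each prescription, $\bar z$ is an average of $n$ independent variables in $[0,1]$ with mean $1/2$. Hoeffding's inequality gives $\Pr(\bar z>5/8)\le e^{-n/32}$.

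If $T\le e^{n/32}/2$, then with probability at least $1/2$ no episode has $\bar z>5/8$. On this event the run coincides with the run against the true follower, and the regret is $T$. The expected regret, averaged over $\sigma$, is therefore at least $T/2$, so some $\sigma$ attains this bound. ∎
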